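# Under SETH, Exact Top-K Product Design Needs Near-Exhaustive Search Even for Few Tags

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tag Maximization problem of Das, Das and Hristidis asks for the $k$ settings of $m$ Boolean attributes that attract the largest expected number of $z$ desirable tags, as predicted by one Naive Bayes Classifier per tag. We ask how much an exact algorithm can save over trying all $2^m$ products when tags are few. Assuming the Strong Exponential Time Hypothesis (SETH), we prove that for every $\epsilon>0$ there is a *constant* $z$ for which the best product cannot be found in time $2^{(1-\epsilon)m}$ times a polynomial in the input length. The input here is the table of training counts, written in binary, and the hard tables have counts of polynomially many bits. For training sets given row by row, we prove the same bound with $2^{O(\log^* m)}$ tags. Conversely, every fixed $z$ admits some exponential saving. The constant-size lower bound also holds, with binary-encoded parameters, for logit-based product design and for finding the largest entry of a low-rank tensor. The proof stores clauses in the prime factorization of Naive Bayes odds, over number fields of large degree that have only two real embeddings.

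**Keywords:** collaborative tagging, product design, Naive Bayes, fine-grained complexity, class field towers

## 1. Introduction

**Motivation:** Das, Das and Hristidis [6] proposed using the tags on existing products to choose the attributes of new ones. Their exact algorithm, ETT, splits the attributes into groups, ranks the partial products of each group, and joins the rankings. In their experiments it examines far fewer candidates than enumeration, but it becomes slow beyond 16 attributes, with only 8 tags. A designer may have many attributes to set and only a handful of tags to aim for. It is natural to ask whether a better exact algorithm could exploit this.

**Tag Maximization Problem:** The Naive Bayes odds of a tag are a product of one factor per attribute. A design therefore affects the objective only through $z$ numbers, whose logarithms are subset sums. For constant $z$ this structure is strong, and it underlies the approximation scheme of [6]. Moreover, any constant number of subset sum constraints can be solved in about $2^{m/2}$ steps by joining two half-solutions, following Horowitz and Sahni [10]. One might expect a similar bound for Tag Maximization.

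We show that, under SETH, no base smaller than 2 works for all constant $z$ when the training counts are given in binary.

**Novelty, Technical Challenges and Approaches:** The NP-hardness reduction of [6] spends one tag on each clause of a formula. We must check all clauses with a constant number of tags, and we can afford essentially no attributes beyond the variables of the formula.

The closest known result is due to Saha, Xu and Ye [17]. They use class field towers to show that maximum inner product between two lists of vectors needs quadratic time in every superconstant dimension, under SETH. Their lists come from a codebook, and each vector may be an arbitrary function of half of the variables. We have no such freedom. Our instance has polynomial size, and each variable must contribute a fixed factor to each tag, whatever the other variables do.

We divide the clauses into a constant number of blocks and give each clause of a block its own prime ideal. The exponent of that prime counts the true literals of the clause. Three obstacles then arise.

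First, a product of ideals must be turned into a product of real numbers. Units obstruct this, so we build fields in which the relevant units have rank one.

Second, the ideal need not be principal. We cannot afford to fix its ideal class by linear equations, because the class group may have large rank. We fix only the large cyclic factors in this way. One further equation fixes the rest, since a sum of *positive* radicals lies in a real field only if every term does.

Third, the blocks must be combined without cancellation. An iterated quaternion norm does this with degree only the square root of the number of blocks.

**Summary of Contributions:**

- Under SETH, for every $\epsilon>0$, some constant number of tags rules out time $2^{(1-\epsilon)m}\mathrm{poly}(m,\log n)$, where the input is the count table of a training set with $n$ rows (Theorem 3.1). This is our main result.
- Under SETH, $2^{O(\log^*m)}$ tags rule out time $2^{(1-\epsilon)m}\mathrm{poly}(m,n)$ when the rows themselves are the input (Theorem 3.2).
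- The main bound carries over to logit-based product design with constantly many customer types, and to tensors of constant rank, with parameters in binary (Corollary 3.8).
- For every fixed $z$, standard range searching finds the top-$k$ products in time $(2^{(1-\epsilon_z)m}+k)\mathrm{poly}(m,\log n)$ for some $\epsilon_z>0$ (Theorem 4.1). Thus the number of tags in Theorem 3.1 must grow as $\epsilon$ shrinks.

## 2. Problem Framework

A training set has $n$ rows, each with $m$ Boolean attributes and $z$ Boolean tags $T_1,\dots,T_z$. All tags are desirable, and $T_j'$ denotes the absence of $T_j$. As in [6], the score of a product $x\in\{0,1\}^m$ is

$$\mathbb E(x)=\sum_{j=1}^z\frac1{1+R_j(x)},\qquad R_j(x)=\frac{\Pr(T_j')}{\Pr(T_j)}\prod_{i=1}^m\frac{\Pr(x_i\mid T_j')}{\Pr(x_i\mid T_j)}.$$

The probabilities are proportions in the training set, possibly smoothed by fixed rational pseudocounts. We consider instances in which they are all positive. They depend only on the *count table*, which records, for each tag, the number of rows with and without it and the attribute counts within these two classes. The table has $O(mz\log n)$ bits.

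**TAG MAXIMIZATION PROBLEM:** *Given a training set or its count table, and an integer $k$, return $k$ products of highest score.*

The algorithms of [6] use only the count table. Our lower bounds hold already for $k=1$.

SETH [11] states that for every $\epsilon>0$ there is a $w$ such that satisfiability of $w$-CNF formulas on $m$ variables cannot be decided in time $O(2^{(1-\epsilon)m})$. Our reductions are deterministic, so the randomized form of SETH gives the same bounds for randomized algorithms.

We use the *Sparsification Lemma* [12]: for all $w$ and $\eta>0$ there is a $\kappa$ such that any $w$-CNF formula can be written, in time $2^{\eta m}\mathrm{poly}(m)$, as a disjunction of at most $2^{\eta m}$ $w$-CNF formulas on the same variables, each with at most $\kappa m$ clauses. Throughout, $\log$ has base 2 and $\log^*$ is the iterated logarithm.

**Example 2.1.** In $(x_1\vee\neg x_2)\wedge(x_2\vee x_3)$, the clauses have $s_1=x_1+1-x_2$ and $s_2=x_2+x_3$ true literals. The number

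$$2^{s_1-1}3^{s_2-1}=\tfrac13\cdot2^{x_1}\left(\tfrac32\right)^{x_2}3^{x_3}$$

has the form of Naive Bayes odds, and it is an integer exactly when $x$ satisfies the formula. Encoding $b$ clauses like this takes about $b\log b$ bits, because the primes grow. Number fields will let us use primes of bounded size. □

## 3. Complexity Analysis

**Theorem 3.1.** *Assume SETH. For every $\epsilon>0$ there is a constant $z$ such that no algorithm finds a top-1 product from a count table with $z$ tags in time $2^{(1-\epsilon)m}\mathrm{poly}(m,\log n)$.*

**Theorem 3.2.** *Assume SETH. For every $\epsilon>0$ there is a constant $C$ such that no algorithm finds a top-1 product from a training set with at most $C^{\log^*m}$ tags, given row by row, in time $2^{(1-\epsilon)m}\mathrm{poly}(m,n)$.*

Section 3.1 is common to both proofs. Sections 3.2–3.4 prove Theorem 3.1, and Section 3.5 proves Theorem 3.2.

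### 3.1 From Exponential Sums to Tags

An *exponential sum* with $z$ terms is a function

$$f(x)=\sum_{j=1}^z\lambda_je^{a_j\cdot x},\qquad \lambda_j\in\mathbb R,\quad a_j\in\mathbb R^m.$$

It has *size* $L$ if $m,z,|\lambda_j|\le2^L$ and $\|a_j\|_1\le L$ for all $j$. To *compute* it means to compute its parameters to $O(L)$ bits, with a sufficiently large implied constant.

**Lemma 3.3.** *Let $f$ have $z$ terms and sufficiently large size $L$. There are an integer $z_-$ and a training set with $m$ attributes, $z$ tags and $n=2^{40L}$ rows such that*

$$\left|2^{20L}(\mathbb E(x)-z_-)-f(x)\right|\le2^{-L}\qquad\text{for all }x.$$

*The count table can be computed in time $\mathrm{poly}(m,z,L)$, and the rows in time $\mathrm{poly}(n)$.*

*Proof:* Move each $\lambda_j$ by at most $2^{-4L}$ so that $|\lambda_j|\ge2^{-4L}$. This changes $f$ by at most $z2^{-4L}e^L=o(2^{-L})$. Put

$$P_{ji}(y)=\frac{e^{a_{ji}y}}{1+e^{a_{ji}}}\quad(y=0,1),\qquad Z_j=\prod_i\frac2{1+e^{a_{ji}}}.$$

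Then $P_{ji}(y)\ge2^{-2L}$, $e^{-L}\le Z_j\le e^L$, and $\prod_i2P_{ji}(x_i)=Z_je^{a_j\cdot x}$.

Create $z$ disjoint groups of rows. The size $n_j$ of group $j$ is an integer within 1 of $2^{20L}|\lambda_j|/Z_j$, so $2^{14L}\le n_j\le2^{23L}$. In this group, attribute $i$ equals 1 in $n_jP_{ji}(1)$ rows, up to rounding. Divide the remaining rows evenly between the all-zero and all-one products.

Consider the classifier for membership in group $j$. Its estimates are $P_{ji}(y)$ inside the group and $1/2$ outside it, and its prior odds are $n_j/n$. Each holds with relative error $O(2^{-12L})$, smoothing included. Since $m\le2^L$, its posterior odds are

$$2^{-20L}|\lambda_j|e^{a_j\cdot x}\left(1+O(2^{-11L})\right).$$

This is at most $2^{-17L}$, so the same expression gives the posterior probability.

If $\lambda_j>0$, give tag $T_j$ to the rows of group $j$. If $\lambda_j<0$, give it to all other rows, which replaces the posterior by its complement. Let $z_-$ count the negative $\lambda_j$. Summing over $j$ gives the claim, with additional error $O(z2^{3L}2^{-11L})=o(2^{-L})$. □

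We say that a sum $f$ of size $L$ *separates* a formula $\varphi$ if there is an $x^*$ with

$$f(x^*)\ge f(x)+4\cdot2^{-L}\qquad\text{for every }x\text{ that does not satisfy }\varphi.$$

By Lemma 3.3, every top-1 product of the corresponding instance then satisfies $\varphi$. A *test list* for $\varphi$ is a list of sums, at least one of which separates $\varphi$ if $\varphi$ is satisfiable. Test lists give the following algorithm for satisfiability.

**Algorithm 1: SAT through Tag Maximization**

1. Apply the Sparsification Lemma.
2. Compute a test list for each resulting formula.
3. For each sum in each list, build the instance of Lemma 3.3 and find a top-1 product.
4. Accept if one of these products satisfies the input formula.

It remains to construct short test lists whose sums have few terms.

### 3.2 Fields with Many Small Primes and Two Real Embeddings

We write $\mathcal O_K$, $\Delta_K$ and $\mathrm N$ for the ring of integers, discriminant and absolute norm of a number field $K$. A field is represented by the multiplication table of an LLL-reduced integral basis. This has length polynomial in the degree and $\log|\Delta_K|$.

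Arithmetic with elements and ideals, evaluation of embeddings, and decomposition of a fixed rational prime take polynomial time. So does computing $\mathcal O_K$ from an order whose discriminant has been factored. See [13].

Let $\mathfrak a$ be a fractional ideal in a field $K$ of degree $N$. Choose a positive algebraic radius $y_\sigma$ for each embedding $\sigma:K\to\mathbb C$, with equal radii for conjugate embeddings. The associated *box* is

$$\{\alpha\in\mathfrak a:\ |\sigma\alpha|\le y_\sigma\text{ for all }\sigma\},$$

and its *volume* is $V=\prod_\sigma y_\sigma/\mathrm N\mathfrak a$. By Minkowski's theorem, the box contains a nonzero element if $V\ge|\Delta_K|^{1/2}$.

**Lemma 3.4.** *A box has at most $5^N\max(1,V)$ elements. They can be listed in time $2^{O(N)}\max(1,V)$ times a polynomial in the input length.*

*Proof:* The map $\alpha\mapsto(\sigma\alpha/y_\sigma)_\sigma$ sends $\mathfrak a$ to a lattice of rank $N$, and the box into the ball of radius $\sqrt N$. A nonzero $\alpha\in\mathfrak a$ has norm at least $\mathrm N\mathfrak a$. By the AM–GM inequality, its image has length at least $\sqrt N\,V^{-1/N}$. A packing argument bounds the number of lattice points in the ball of radius $2\sqrt N$ by $(1+4V^{1/N})^N$.

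The lattice points in a rational ellipsoid can be listed deterministically in time $2^{O(N)}$ per point, up to polynomial factors [5, 15]. Apply this to an ellipsoid between the two balls, and discard the points outside the box. □

We use the Golod–Shafarevich theorem [9] in the following form (see [19, Section 5]).

> Let $S$ be a finite set of places of a number field, containing the infinite places. Suppose the field has an unramified extension with Galois group $(\mathbb Z/2)^h$ in which $S$ splits completely, where $h\ge2+2\sqrt{|S|+1}$. Then the maximal unramified pro-2 extension in which $S$ splits completely is infinite.

**Lemma 3.5.** *For every $\delta>0$ there are an even integer $\nu\ge4$ and a squarefree integer $Q$ with the following property. Let $D\ge2$ be a power of two and $b=\nu D/4$. In time $2^{O(D)}$ one can construct a field $K\subset\mathbb R$ of degree $2D$, an automorphism $\alpha\mapsto\bar\alpha$ of order two, and prime ideals $\mathfrak P_1,\dots,\mathfrak P_b$ such that:*

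1. *The only real embeddings of $K$ are $\alpha\mapsto\alpha$ and $\alpha\mapsto\bar\alpha$. Every other embedding carries the automorphism to complex conjugation.*
2. *The $2b$ ideals $\mathfrak P_c,\bar{\mathfrak P}_c$ are distinct. Each divides $Q$ exactly once, and 2 is a nonsquare modulo each.*
3. *The integer $H=4^D|\Delta_K|$ is at most $2^{\delta b}$.*

*Proof:* Let $r$ be a large constant, and let $d$ be the product of the first $r$ primes congruent to 1 modulo 4. Then $\log d=O(r\log r)$. Put $\nu=2\lfloor r^2/20\rfloor$. Let $Q$ be a product of $\nu$ distinct primes that are congruent to 5 modulo 8 and to 1 modulo $d$.

**A tower:** Adjoining the square roots of the prime factors of $d$ gives a totally real unramified extension of $\mathbb Q(\sqrt d)$ with group $(\mathbb Z/2)^{r-1}$. The primes dividing $Q$ split completely in it, by quadratic reciprocity. Let $S$ consist of the $2\nu$ places of $\mathbb Q(\sqrt d)$ above $Q$ and its two real places. For large $r$ we have $r-1\ge2+2\sqrt{2\nu+3}$. So the maximal extension $\Omega$ in the theorem above is infinite.

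Let $F\subset\Omega$ contain $\sqrt d$ and have degree $D$. It is totally real, $\Delta_F=d^{D/2}$, and it has $\nu D$ primes above $Q$, all with prime residue field. Since $\mathrm{Gal}(\Omega/F)$ is an infinite pro-2 group, $F$ has an unramified quadratic extension in which the places above $S$ split. By maximality, every such extension lies in $\Omega$. We can therefore reach any degree $D$ by choosing such extensions one after another.

To find one, write it as $F(\sqrt{\alpha_0})$. It is unramified, so $(\alpha_0)=\mathfrak a^2$ for some fractional ideal $\mathfrak a$. Minkowski's theorem gives a nonzero $\mu\in\mathfrak a^{-1}$ with $|\sigma\mu|\le d^{1/4}|\sigma\alpha_0|^{-1/2}$ for all $\sigma$. Then $\alpha=\mu^2\alpha_0$ is integral, gives the same extension, and has all conjugates at most $\sqrt d$ in absolute value.

Lemma 3.4 lists the $2^{O(D)}$ candidates for $\alpha$. For each nonsquare candidate, the order $\mathcal O_F[\sqrt\alpha]$ has discriminant of absolute value $2^{O(D)}$, which we factor by trial division. We can then test ramification and splitting. Thus $F$ is constructed in time $2^{O(D)}$.

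**A last quadratic extension:** Regard $F$ as a subfield of $\mathbb R$. Find a nonzero $\xi\in\mathcal O_F$ with $|\xi|\le2^D\Delta_F^{1/2}$ and $|\sigma\xi|\le1/2$ at all other embeddings. Its norm is at least 1, so $|\xi|>1$. Hence $\omega_0=\xi^2-1$ is positive, all its other conjugates lie in $(-1,0)$, and $\mathrm N\omega_0\le4^D\Delta_F$.

At most $D\log(4\sqrt d)\le\nu D/2$ primes divide $\omega_0$. Modulo each remaining prime above $Q$, exactly one of $\omega_0$ and $2\omega_0$ is a square, because 2 is not. So for one choice $\omega\in\{\omega_0,2\omega_0\}$, at least $b$ primes above $Q$ split in $K=F(\sqrt\omega)$. Choose one factor $\mathfrak P_c$ of each of $b$ such primes, and let the automorphism negate $\sqrt\omega$. Parts 1 and 2 follow.

Finally, $|\Delta_K|\le\Delta_F^2\,\mathrm N(4\omega)\le32^D\Delta_F^3$. Thus $\log H=O(Dr\log r)$, while $b=\Theta(Dr^2)$. Part 3 holds for large $r$. □

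### 3.3 Encoding a Block of Clauses by One Exponential

Fix $w$ and $\delta$, and take $K$ from Lemma 3.5 with $D$ large. Until the end of Section 3.4, constants in $O(\cdot)$ depend only on $w$ and $\delta$.

Let $v_c$ be the valuation at $\mathfrak P_c$, and let $v=(v_1,\dots,v_b)$. For $s\in\mathbb Z^b$ put $\mathfrak d(s)=\prod_c(\mathfrak P_c/\bar{\mathfrak P}_c)^{s_c}$. Define the multiplicative group

$$U=\{u\in K:\ u>0,\ u\bar u=1,\ (u)=\mathfrak d(v(u))\}.$$

An element $u\in U$ has absolute value 1 at every nonreal embedding. If $\|v(u)\|_\infty\le w$, then $Q^wu$ is integral.

**Lemma 3.6.** *There are an integer $1\le q\le b$, a vector $\vartheta\in[-1,1]^b$, an integer matrix $\Phi$ with at most $b+1$ rows and $O(b)$-bit entries, and a partition of $\{1,\dots,w\}^b$ into at most $H^8$ cells, such that:*

1. *If $s\in\mathbb Z^b$ and $\Phi s=0$, then $e^{q\,\vartheta\cdot s}$ belongs to $U$ and has valuation vector $qs$.*
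2. *If $s$ is the difference of two vectors in one cell, then $\Phi s=0$, and $e^{\vartheta\cdot s}$ belongs to $U$ and has valuation vector $s$.*

*These objects can be computed, with $\vartheta$ to $L$ bits, in time $2^{O(b)}\mathrm{poly}(L)$.*

*Proof:* Put $X=|\Delta_K|^{1/2}$. The number of integral ideals of norm at most $X$ is at most

$$X^2\zeta_K(2)\le X^2\zeta(2)^{2D}\le H.$$

Every ideal class contains such an ideal, so the class number is at most $H$. If $\prod_c\mathfrak P_c^{s_c}=(\alpha)$, then $|\alpha/\bar\alpha|$ is an element of $U$ with valuation vector $s$. Hence $\Lambda=v(U)$ has index at most $H$ in $\mathbb Z^b$.

**Small preimages:** For $j=0,\dots,H$, Minkowski's theorem gives a nonzero $\alpha_j\in\mathcal O_K$ with $|\alpha_j|\le XH^j$, $|\bar\alpha_j|\le H^{-j}$, and absolute value at most 1 at the other embeddings. Its norm lies in $[1,X]$. In particular $|\alpha_j\bar\alpha_j|\ge1$, which gives

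$$H^{2j}\le|\alpha_j/\bar\alpha_j|\le X^2H^{2j}<H^{2j+1}.$$

Two of these elements, say $\alpha_i$ and $\alpha_j$ with $i<j$, generate the same ideal. Then $u_0=|\alpha_j\bar\alpha_i/(\bar\alpha_j\alpha_i)|$ lies in $U$, has $v(u_0)=0$, and satisfies $1<u_0<H^{2H+1}\le2^{H^2}$. Multiplying by powers of $u_0$, we see that every $s\in\Lambda$ has a preimage in $U\cap[1,2^{H^2}]$.

For $\|s\|_\infty\le H$, we can now test whether $s\in\Lambda$ and find such a preimage in time $2^{O(b)}$. For each integer $0\le\tau<H^2$, list the box in $\mathfrak d(s)$ with radius $2^{\tau+1}$ at the identity, $2^{-\tau}$ at the other real embedding, and 1 elsewhere. Then check its elements. Each box has volume 2 and a description of length $2^{O(b)}$, so Lemma 3.4 gives the time bound.

**A linear logarithm:** The lattice $\Lambda$ has a triangular basis whose $c$th vector is

$$(a_{c1},\dots,a_{c,c-1},h_c,0,\dots,0),\qquad 0\le a_{ci}<h_i,\qquad\prod_ch_c\le H.$$

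We find these vectors in order, with at most $H^2$ membership tests each. We also find preimages $u_1,\dots,u_b\in U\cap[1,2^{H^2}]$. Define $\theta\in\mathbb R^b$ by $\theta\cdot v(u_c)=\ln u_c$ for all $c$. Then

$$e^{\theta\cdot s}\in U\quad\text{and}\quad v(e^{\theta\cdot s})=s\qquad\text{for all }s\in\Lambda.\tag{1}$$

Let $W_c=H^2+\sum_{i\le c}(h_i-1)|\theta_i|$. The equation defining $\theta_c$ gives $|\theta_c|\le W_{c-1}$, and so $W_c\le h_cW_{c-1}$. Therefore $\|\theta\|_\infty\le H^3$. Write $\theta=\phi_0+\vartheta$ with $\phi_0\in\mathbb Z^b$ and $\vartheta\in[-1,1]^b$.

**The matrix and the cells:** Compute the Smith decomposition

$$\mathbb Z^b/\Lambda\cong\bigoplus_i\mathbb Z/d_i,\qquad d_1\mid d_2\mid\cdots.$$

Its $i$th coordinate has the form $\phi_i\cdot s\bmod d_i$, with $\phi_i\in\{0,\dots,d_i-1\}^b$. The rows of $\Phi$ are $\phi_0$ and the $\phi_i$ with $d_i>b$. Let $q$ be the largest $d_i\le b$, or 1 if there is none. Put two vectors in the same cell if they have the same image under $\Phi$ and the same coset modulo $\Lambda$.

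On $\{1,\dots,w\}^b$, the row $\phi_0$ takes at most $2wbH^3\le H^4$ values. Any other row $\phi_i$ takes at most $wbd_i\le d_i^3$ values, since $d_i>b\ge w$. So there are at most $H^4\cdot H^3\cdot H$ cells.

If $\Phi s=0$, then $\vartheta\cdot s=\theta\cdot s$. Also $qs\in\Lambda$, because every $d_i\le b$ divides $q$. Both parts now follow from (1). □

The next lemma checks many numbers for integrality at once.

**Lemma 3.7.** *Let $g$ be a power of two. There is a homogeneous integer polynomial $\Psi_g$ of degree $g$ in $g^2$ variables, with coefficients of total absolute value at most $(6Q)^g$, such that for all $y\in K^{g^2}$ and all $c$,*

$$v_c(\Psi_g(y))\ge0\iff v_c(y_t)\ge0\text{ for every }t.$$

*Proof:* Let $\Psi_1(y)=y$ and

$$\Psi_2(y)=y_1^2-2y_2^2+Q(y_3^2-2y_4^2).$$

Since 2 is a nonsquare modulo $\mathfrak P_c$, the valuation of $y_1^2-2y_2^2$ is $2\min(v_c(y_1),v_c(y_2))$. Likewise, the remaining part has valuation $1+2\min(v_c(y_3),v_c(y_4))$. When finite, these have different parities. So $v_c(\Psi_2(y))$ is their minimum, which proves the equivalence for $g=2$.

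Define $\Psi_{2g}$ by substituting four copies of $\Psi_g$, on disjoint variables, into $\Psi_2$. The equivalence follows by induction. The coefficient sums satisfy $A_{2g}\le6QA_g^2$, so $A_g\le(6Q)^{g-1}$. □

### 3.4 A Constant Number of Tags

*Proof of Theorem 3.1:* Fix $w$, $\kappa$ and $\eta>0$, and let $\varphi$ be a $w$-CNF formula with at most $\kappa m$ clauses. We construct, in time $2^{\eta m}\mathrm{poly}(m)$, a test list whose sums have a constant number of terms and polynomial size.

Choose $\delta$ with $2\kappa(8+\log w)\delta\le\eta/2$. Let $g$ be a constant power of two, to be fixed below, and put $\ell=g^2$. For large $m$, choose $D$ in Lemma 3.5 so that $\kappa m\le\ell b\le2\kappa m$. Repeat clauses to obtain $\ell$ blocks of $b$ clauses each.

Let $s_t(x)\in\{0,\dots,w\}^b$ list the numbers of true literals in the clauses of block $t$. This vector is an affine function of $x$. The formula is satisfied exactly when all its entries $s_{tc}(x)$ are at least 1, for every $t$.

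**Multipliers:** Choose a representative $s^0$ of each cell from Lemma 3.6, and put $\mathfrak a=\prod_c\mathfrak P_c^{s^0_c-1}$. Using the box with all radii $(X\,\mathrm N\mathfrak a)^{1/(2D)}$, find a nonzero $\gamma\in\mathfrak a$. Since $\mathfrak a$ divides $Q^w$ and $X=2^{O(D)}$, these radii are bounded by an integer constant $C_0$.

We have $(\gamma)=\mathfrak a\mathfrak b$ with $\mathrm N\mathfrak b\le X$. Thus $J=\{c:\mathfrak P_c\mid\mathfrak b\}$ has at most $\log H$ elements, and

$$v_c(\gamma)\ge s^0_c-1,\qquad\text{with equality for }c\notin J.\tag{2}$$

**Guesses:** Let $\mathcal B$ be the box in $Q^{-wg}\mathcal O_K$ with radius $(6QC_0)^g3^{wbg}$ at the two real embeddings and radius $(6QC_0)^g$ at the others. Its volume is $2^{O(gb)}$. A *guess* consists of:

- a cell for each block $t$, with its data $s_t^0,\gamma_t,J_t$;
- a vector $r_t\in\{1,\dots,w\}^{J_t}$ for each block $t$;
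- two elements $\beta_1,\beta_2\in\mathcal B$.

The number of guesses is at most

$$H^{(8+\log w)\ell}\,2^{O(gb)}\le2^{\eta m/2+O(\kappa m/g)}.$$

Up to polynomial factors, the same bound covers all the preprocessing. Fix $g$ large enough that it is at most $2^{\eta m}$.

**The sum for a guess:** Consider the integer affine equations

$$\Phi(s_t(x)-s_t^0)=0,\qquad s_t(x)|_{J_t}=r_t\qquad(t=1,\dots,\ell).\tag{3}$$

Weighting them by successive powers of a large integer gives a single equation $\psi(x)=0$. It is equivalent to (3) on $\{0,1\}^m$ and has integer coefficients of $\mathrm{poly}(m)$ bits. Let $M$ be one plus the sum of their absolute values, including the constant term. Define

$$u_t(x)=e^{\vartheta\cdot(s_t(x)-s_t^0)}$$

and

$$\rho_0=e^{\psi/M}-1,\qquad\rho_1=\sum_tu_t-\beta_1,\qquad\rho_2=\Psi_g(\gamma_1u_1,\dots,\gamma_\ell u_\ell)-\beta_2.$$

Add $f=-\rho_0^2-\rho_1^2-\rho_2^2$ to the list. After expansion, $f$ is an exponential sum whose number of terms $z$ depends only on $g$. Its coefficients have absolute value $2^{O(gb)}$, and its exponent vectors have $\ell_1$ norm $O(gb)$. We regard it as a sum of size $L=m^{\ell+3}$.

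It remains to show that one of these sums separates $\varphi$ if $\varphi$ is satisfiable.

**The correct guess:** Let $x^*$ satisfy $\varphi$. For each $t$, take the cell containing $s_t(x^*)$, and let $r_t=s_t(x^*)|_{J_t}$. By Lemma 3.6(2), $x^*$ satisfies (3), and $u_t(x^*)\in U$ has valuation vector $s_t(x^*)-s_t^0$.

Choose $\beta_1,\beta_2$ so that $\rho_1(x^*)=\rho_2(x^*)=0$. Each $Q^wu_t(x^*)$ is integral. Each $u_t(x^*)$ has absolute value at most $e^{wb}$ at the real embeddings and 1 at the others. Hence $\beta_1,\beta_2\in\mathcal B$, so this is a valid guess, and $f(x^*)=0$.

By (2), $v_c(\gamma_tu_t(x^*))\ge s_{tc}(x^*)-1\ge0$. Therefore

$$v_c(\beta_2)\ge0\qquad\text{for all }c.\tag{4}$$

**Every zero of $f$ satisfies $\varphi$:** Keep this guess, and let $x$ satisfy (3). Write $u_t=u_t(x)$ and $K'=K(u_1,\dots,u_\ell)\subset\mathbb R$. By Lemma 3.6(1),

$$u_t^q\in U,\qquad v(u_t^q)=q(s_t(x)-s_t^0).\tag{5}$$

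Suppose $\rho_1(x)=0$, and let $\tau:K'\to\mathbb C$ be an embedding that fixes $K$. Then $|\tau u_t|=u_t$ by (5), and

$$\sum_t\tau u_t=\beta_1=\sum_tu_t.$$

Comparing real parts forces $\tau u_t=u_t$ for every $t$. This holds for all $\tau$, so every $u_t$ lies in $K$. Now (5) gives $v(u_t)=s_t(x)-s_t^0$.

Suppose also that $\rho_2(x)=0$. By (4) and Lemma 3.7, $v_c(\gamma_tu_t)\ge0$ for all $t$ and $c$. For $c\notin J_t$, this says $s_{tc}(x)\ge1$, by (2). For $c\in J_t$, the same inequality follows from (3). So $x$ satisfies $\varphi$.

**Nonzero values are not too small:** If $x$ violates (3), then $|\rho_0(x)|\ge1/(2M)$. Otherwise (5) holds, and it has three consequences:

- $[K':\mathbb Q]\le2Db^\ell$;
- each $Q^wu_t$ is an algebraic integer;
- every conjugate of $u_t$ has absolute value $u_t$, $1/u_t$ or 1, and hence at most $e^{wb}$.

Thus, for $i=1,2$, the number $Q^{wg}\rho_i(x)$ is an algebraic integer of $K'$ whose conjugates have absolute value at most $2^{O(gb)}$. If it is nonzero, its norm is at least 1, and so

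$$|\rho_i(x)|\ge2^{-O(gb\cdot Db^\ell)}.$$

The exponent is at most a constant times $m^{\ell+2}$. For large $m$, every nonsatisfying $x$ therefore has $f(x)\le-4\cdot2^{-L}$. Hence $f$ separates $\varphi$.

**Running time:** Suppose that, for some $\epsilon>0$, every constant $z$ admits an algorithm with time $2^{(1-\epsilon)m}\mathrm{poly}(m,\log n)$. Run Algorithm 1 with $\eta=\epsilon/3$. It solves $2^{2\eta m}\mathrm{poly}(m)$ instances, each with $m$ attributes and $\log n=\mathrm{poly}(m)$. So for every $w$ it decides $w$-SAT in time $2^{(1-\epsilon/3)m}\mathrm{poly}(m)$, contradicting SETH. □

**Corollary 3.8.** *Assume SETH. For every $\epsilon>0$ there is a constant $z$ such that neither of the following functions can be maximized over $\{0,1\}^m$ in time $2^{(1-\epsilon)m}$ times a polynomial in the binary length of its rational parameters:*

1. *the entry $\sum_{j=1}^z\prod_{i=1}^mp_{ji}(x_i)$ of a $2\times\dots\times2$ tensor, given as a sum of $z$ rank-one tensors with signed factors;*
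2. *the market share $\frac1z\sum_{j=1}^z(1+e^{-a_{j0}-a_j\cdot x})^{-1}$ among $z$ logit customer types.*

*Proof:* Each sum $f$ above has the first form, with real parameters. Each score $\mathbb E/z$ from Lemma 3.3 has the second form, because $\ln R_j$ is affine. Rounding the parameters to $O(L)$ bits changes $f$, or $2^{20L}\mathbb E$, by less than $2^{-L}$. If $f$ separates $\varphi$, every maximizer still satisfies $\varphi$. So Algorithm 1 applies. □

### 3.5 Training Sets Given Row by Row

The count tables above describe training sets with more than $2^m$ rows. To get smaller ones, we adapt Chen's recursive Chinese remainder encoding [4]. We omit its modular reductions so that it remains linear in $x$.

*Proof of Theorem 3.2:* Let $\varphi$ have at most $\kappa m$ clauses. Repeat literals so that each clause has exactly $w$. Put $Y=(5w)^{\log^*m}$ and $\ell=Y^2$. Repeat clauses to obtain $\ell$ blocks of $b=\lceil\kappa m/\ell\rceil$ clauses, where $b\le m$ for large $m$.

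For a nonnegative integer vector $a$ and Boolean vectors $y_{th}$ of the same length ($t\le\ell$, $h\le w$), put

$$G_a=\sum_t\prod_h(a\cdot y_{th}),\qquad V_c=\sum_t\prod_h(y_{th})_c.$$

Call $a$ *decodable* if $G_a$ determines all the $V_c$, over all choices of the $y_{th}$. We always have $0\le G_a<P(a)$, where $P(a)=2\ell\|a\|_1^w$. The vector $(1)$ is decodable.

Suppose $a$ is decodable, $P=P(a)$ and $g\le P$. Choose $g$ distinct primes in $(P,P^3]$. Choose integers $0\le\iota_i<P^{3g}$ that are 1 modulo the $i$th prime and 0 modulo the others. Let $a'=(\iota_1a,\dots,\iota_ga)$.

Reducing $G_{a'}$ modulo the $i$th prime recovers $G_a$ on the $i$th segment, so $a'$ is decodable. Also $P(a')\le P^{5wg}$. Thus one step multiplies the ratio of $\log P$ to the length by at most $5w$.

A decodable vector of length $b'$ has $P\ge2^{b'}$, since every Boolean pattern occurs as $V$. Take $g=P$ at each step, with a smaller $g$ at the last. After at most $\log^*b$ steps the length lies in $[b,2b)$. Deleting surplus coordinates preserves decodability. We obtain, in time $2^{o(m)}$, a decodable $a$ of length $b$ and a bound $P>G_a$ with

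$$\log P\le2bY\log(2\ell)=o(m).$$

Let $(y_{th})_c$ indicate that the $h$th literal of clause $c$ in block $t$ is false. Then $x$ satisfies $\varphi$ exactly when $V=0$. Each factor $a\cdot y_{th}$ is an affine function $\lambda(x)$ with values in $[0,P]$. Replace it by $M(e^{\lambda(x)/M}-1)$, where $M=8wP^2$. This multiplies it by a number in $[1,e^{P/M}]$. So the resulting exponential sum $\widetilde G$ satisfies

$$|\widetilde G-G_a|\le P(e^{1/(8P)}-1)\le1/4.$$

List $f_\beta=-(\widetilde G-\beta)^2$ for all integers $0\le\beta<P$. Suppose $x^*$ satisfies $\varphi$ and $\beta=G_a(x^*)$. Then $f_\beta(x^*)\ge-1/16$. By decodability, every nonsatisfying $x$ has $G_a(x)\ne\beta$, and so $f_\beta(x)\le-9/16$.

This is a test list of length $2^{o(m)}$. Its sums have size $O(\log P)=o(m)$ and at most $(2^w\ell+1)^2\le C^{\log^*m}$ terms, where $C$ depends only on $w$. Lemma 3.3 gives training sets with $2^{o(m)}$ rows.

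If the theorem failed for some $\epsilon$, Algorithm 1 with $\eta=\epsilon/2$ would decide $w$-SAT in time $2^{(1-\epsilon/2+o(1))m}$ for every $w$. This contradicts SETH. □

## 4. Exact Algorithm

Every fixed number of tags does allow some saving. The algorithm joins partial products, as ETT does, but uses point location for the join.

**Theorem 4.1.** *For every fixed $z$ there is an $\epsilon_z>0$ such that the top-$k$ products can be found from the count table in time $(2^{(1-\epsilon_z)m}+k)\mathrm{poly}(m,\log n)$.*

*Proof:* Split $x=(x',x'')$, where $x'$ has $m'$ attributes, and write $R_j(x)=R_j'(x')R_j''(x'')$. The condition $\mathbb E(x)\ge\tau$ is equivalent to

$$\sum_j\prod_{i\ne j}(1+R_i'R_i'')-\tau\prod_i(1+R_i'R_i'')\ge0.$$

For fixed $x'$ and $\tau$, this is a halfspace in the $2^z-1$ coordinates $\prod_{j\in I}R_j''$, where $\emptyset\ne I\subseteq\{1,\dots,z\}$.

The method of Dobkin and Lipton [7] preprocesses $N$ halfspaces of fixed dimension in $O(N^a)$ operations, with $a$ depending only on the dimension. It then locates a query point in $O(\log N)$ operations. With each cell we store the list and the number of halfspaces containing it. The method uses a constant number of rounds of linear elimination, so bit lengths remain polynomial.

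Take $m'=\lfloor m/(a+1)\rfloor$ and query every $x''$. This counts the products of score at least $\tau$ in time $2^{am/(a+1)}\mathrm{poly}(m,\log n)$.

Scores are rationals of polynomial length. A polynomial number of bisection steps therefore gives an interval that contains the $k$th largest score and no other score value. Report the products above this interval, and complete the answer with products inside it. □

## 5. Related Work

**Product design:** Das, Das and Hristidis [6] introduced Tag Maximization and gave a reduction from 3SAT, the algorithm ETT, and approximation methods. Akçakuş and Mišić [2] study the logit version, prove it NP-hard, and solve it by mixed-integer convex programming. Sidiropoulos, Karakasis and Konar [18] prove that finding an extreme entry of a tensor is NP-hard for every rank above one. These hardness results leave room for time $2^{m/2}$ at every constant $z$. To our knowledge, that possibility had not been excluded.

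**Fine-grained lower bounds:** For Subset Sum, Abboud, Bringmann, Hermelin and Shabtay [1] obtain a tight SETH bound in terms of the target value, whereas ours is in terms of the number of Boolean choices. Dividing constraints into blocks and guessing the value of an arithmetic expression comes from Williams [20] and Chen [4]. Section 3.5 is an adaptation of their method.

Saha, Xu and Ye [17] improved Chen's dimension $2^{O(\log^*N)}$ to any constructible superconstant dimension, for explicit lists of $N$ vectors. Their proof also stores bits in valuations of norm-one elements, and it also prevents cancellation with degree about the square root of the number of blocks. They need only the weaker Orthogonal Vectors Hypothesis, and their numbers are shorter. What is new here is an encoding that factors over the individual variables (Lemma 3.6), together with the positivity argument that makes it sound.

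**Number fields:** The tower in Lemma 3.5, with quadratically more split primes than ramified ones, follows OpenAI's disproof of the unit distance conjecture, as explained by Alon et al. [3]. Applying the pigeonhole principle to the classes of products of split primes goes back to ideas recorded by Ellenberg and Venkatesh [8]. Belolipetsky and Lubotzky [16] used Pisot numbers to control the signature of extensions of tower fields, as we do with $\xi$. The construction of $u_0$ is Dirichlet's classical argument for units, and $\Psi_2$ is the norm form of a quaternion algebra.

## 6. Conclusions

With training counts given in binary, every constant number of tags allows an exponential saving over enumeration, and under SETH that saving tends to zero as the constant grows. For training sets given row by row, SETH excludes a uniform saving with $2^{O(\log^*m)}$ tags. The hard instances have very small score differences, so these bounds concern exact optimization and are consistent with approximation schemes.

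Two questions remain open. We do not know whether a constant number of tags suffices in Theorem 3.2. The obstacle in our proof is the degree of $K'$, which forces superlinear precision. We also do not know the smallest number of tags for which time $2^{m/2}$ becomes impossible under SETH.
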